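# A RANDOMIZED TRUST REGION ALGORITHM OF NEARLY OPTIMAL EVALUATION COMPLEXITY FOR GENERAL CONSTRAINTS WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many evaluations of individual functions are needed to solve a nonconvex program with $m$ equality and inequality constraints. The task is to find an unscaled $\epsilon$-KKT point or an infeasible point at which the constraint violation is $\epsilon$-stationary. The gradients are assumed to be bounded and Lipschitz continuous, and no constraint qualification is imposed. If the starting point is $\epsilon$-feasible and the initial objective gap is bounded, a randomized trust region algorithm needs $\tilde O(\sqrt m\,\epsilon^{-3}+m\,\epsilon^{-3/2})$ evaluations in expectation, in every dimension. In sufficiently high dimension, a lower bound of the same order holds for all randomized algorithms and every $m$. Methods that evaluate all constraints at each trial point need $\Omega(m\,\epsilon^{-3})$ evaluations.

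*Key words:* Nonlinear optimization, General constraints, Trust region, Exact penalty function, Evaluation complexity, Lower bound.

## 1. Introduction

This paper is concerned with the cost of solving

$$\min_{x\in\Re^n}\ f(x) \tag{1.1}$$
$$\text{s.t.}\quad c_i(x)=0,\qquad i=1,\dots,m_e, \tag{1.2}$$
$$\qquad\ \ c_i(x)\ge 0,\qquad i=m_e+1,\dots,m, \tag{1.3}$$

where the functions are smooth but need not be convex, and $m\ge1$ may be large.

Zhang [1], following Yuan [2], gave a trust region algorithm for (1.1)–(1.3) based on the $L_\infty$ penalty function. It needs no constraint qualification, because it may approach an infeasible or a singular stationary point instead of a KKT point. Its efficiency is judged in [1] by a total count over the individual functions, in which every trial point is charged for all $m$ constraints. We ask how small such a count can be for any algorithm with this kind of robustness. One *evaluation* means the value and the gradient of one of $f,c_1,\dots,c_m$ at one point. Constraint values are not free, so an algorithm must also pay to learn which constraints are active.

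Complexity analyses without a constraint qualification, such as [3], [4] and [5], count evaluations of the whole problem. For example, the exact penalty method of Cartis, Gould and Toint [3] needs $O(\epsilon^{-2})$ of them if the penalty parameter stays bounded and $O(\epsilon^{-5})$ otherwise. In our count these bounds are multiplied by $m$. Sampling methods such as [6] treat stochastic constraints under a regularity condition.

For the *average* of $m$ smooth nonconvex functions, recursive gradient estimates [7, 8] give the bound $O(m+\sqrt m\,\epsilon^{-2})$. Peng, Tang and Jia [9] show that it is optimal when each function is smooth. The work closest to ours is that of Carmon, Jambulapati, Jin and Sidford [10] on the *maximum* of $m$ convex Lipschitz functions. They obtain $\tilde O(m\epsilon^{-2/3}+\epsilon^{-8/3})$ evaluations and prove that the first term is necessary.

We settle the question for (1.1)–(1.3) when the gradients are bounded and Lipschitz continuous and one tolerance $\epsilon$ is used in all stopping tests. Let $D\in[1,1/\epsilon]$ bound the initial objective gap plus $1/\epsilon$ times the initial constraint violation. Then the dimension-free worst-case number of evaluations for randomized algorithms is

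$$\tilde\Theta\Big(D\big(\sqrt m\,\epsilon^{-3}+m\,\epsilon^{-3/2}\big)\Big)\qquad\text{for every } m\ge1, \tag{1.4}$$

where the tilde hides powers of $\log(m/\epsilon)$. Thus, for $D=1$ and $m\ge\epsilon^{-3}$, the work of about $\epsilon^{-3/2}$ passes through the constraints is necessary and sufficient. Any method that makes a full pass at each trial point needs $\Omega(\epsilon^{-3})$ passes.

Several of our tools are borrowed. Sampling from an exponentiated softmax inside a small ball comes from [10]. We sample from the linearized constraints, which enlarges the ball from radius about $\epsilon$ to about $\sqrt\epsilon$. The gradient estimates come from [7, 8], and their arrangement in a binary tree is as in [11]. The lower bounds use chains of hidden directions [12], which are either spread over all functions, as in [9], or assigned to random functions, as in [10].

The main new device is a family of temporary penalties, one for each dyadic time scale, on the movement of the multiplier estimates. These penalties change the function being minimized, but its stationary points still pass the stopping test. Each time a penalty is dropped, the resulting decrease pays for the sampling variance at that scale.

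Section 2 states the algorithm and Section 3 collects preliminary facts. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 discusses what remains open.

## 2. The Algorithm

All unmarked norms are Euclidean. Let $h_1,\dots,h_M$, with $M=m+m_e+1$, be the zero function, the functions $-c_i$ $(i\le m)$ and the functions $c_i$ $(i\le m_e)$. The $L_\infty$ constraint violation is

$$v(x)=\max_{1\le i\le M}h_i(x).$$

We allow a separate tolerance $\theta$ for the stationarity of $v$, with $0<\epsilon\le\theta\le1$. The case in (1.4) is $\theta=\epsilon$. Put

$$\Lambda=\log\frac{3m}{\epsilon},\quad \sigma=\frac2\theta,\quad \mu=\frac{10^{-5}\epsilon}{\Lambda},\quad \eta=\theta\mu,\quad \phi_i=\frac{f+\sigma h_i}{1+\sigma}. \tag{2.1}$$

Then $\Phi=\max_i\phi_i$ is a multiple of the $L_\infty$ penalty function $f+\sigma v$. The algorithm uses only the functions $\phi_i$ and the numbers $0<\eta\le\mu\le10^{-4}$. Define

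$$\delta=\mu\log\frac M\eta,\qquad \Phi_\mu(x)=\mu\log\sum_i e^{\phi_i(x)/\mu},$$

so that $\Phi\le\Phi_\mu\le\Phi+\delta$. Our criticality measure is

$$\chi(x)=\min\Big\{\Big\|\sum_i\lambda_i\nabla\phi_i(x)\Big\| :\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \lambda_i=0\text{ if }\phi_i(x)<\Phi(x)-\delta\Big\}. \tag{2.2}$$

**Algorithm 2.1** *(a randomized trust region algorithm)*

**Step 0** Set $y=x_0$ and evaluate all $\phi_i$ at $y$. If $M\le(\eta\mu)^{-2/3}$, select Procedure A and $\Delta=\min\{(\eta\mu)^{1/3},\eta\sqrt M\}$. Otherwise select Procedure B and $\Delta=\min\{\sqrt\mu,\eta\sqrt M\}$.

**Step 1** Use the selected procedure to compute two points $y^+,y^\circ$ in the ball of radius $\Delta$ about $y$. Evaluate all $\phi_i$ at both points.

**Step 2** If $\Phi_\mu(y^+)<\Phi_\mu(y)$, set $y:=y^+$.

**Step 3** If $\chi(y^\circ)\le C_0\eta$, where $C_0=2\cdot10^4$, return $y^\circ$. Otherwise go to Step 1.

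To describe the procedures, fix the centre $y$ and write

$$l_i(x)=\phi_i(y)+\nabla\phi_i(y)^T(x-y),\qquad r_i=\phi_i-l_i,$$
$$a_i(x)=e^{(\phi_i(x)-\Phi_\mu(y))/\mu},\qquad \hat a_i(x)=e^{(l_i(x)-\Phi_\mu(y))/\mu},\qquad p_i=a_i(y).$$

Let $A=\sum_i a_i$ and $\hat A=\sum_i\hat a_i$. Then $A(y)=\hat A(y)=1$, and the $\hat a_i$ can be computed without further evaluations. For $a,b>0$ let

$$\omega(a,b)=\frac{(a-b)^2}{a+b},\qquad \tilde\omega(a,b)=a\,\frac{\partial\omega}{\partial a}=a-\frac{4ab^2}{(a+b)^2}.$$

Set $N=\lfloor\Delta/(\eta\mu)\rfloor$ and $\Pi=\eta\Delta/\mu$. Both procedures start from $y_0=y$ and take at most $N$ steps

$$y_{t+1}=y_t-\eta\mu\,\hat g_t/\|\hat g_t\|, \tag{2.3}$$

where $y_{t+1}=y_t$ if $\hat g_t=0$. These steps stay in the trust region. They are not tested individually, so the inner iteration is nonmonotone. Samples are always drawn independently.

**Procedure A** *(frozen sampling weights).* Let $L=\lfloor1/\mu\rfloor$, $\hat\Omega(x)=\sum_i\omega(\hat a_i(x),p_i)$, and initially $\hat R=0$. For $t=0,1,\dots$ do the following.

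1. If $t$ is a positive multiple of $L$, draw $\lceil4\Delta/\eta\rceil$ indices from the distribution $p$. Add the sample mean of $\nabla\phi_i(y_t)-\nabla\phi_i(y_{t-L})$ to $\hat R$.
2. Set $\hat\lambda_i^t=\hat a_i(y_t)+\frac16\tilde\omega(\hat a_i(y_t),p_i)$ and $\hat g_t=\sum_i\hat\lambda^t_i\nabla\phi_i(y)+\hat R$.
3. If $t=N$, or $\hat\Omega(y_t)\ge60\Pi$, or $\|\hat g_t\|\le20\eta$, set $\tau=t$ and return $y^+=y^\circ=y_\tau$. Otherwise apply (2.3).

**Procedure B** *(dyadic penalties).* Let $J=\lfloor\log_2N\rfloor+1$ and $t_k=2^k\lfloor t/2^k\rfloor$. For $t\ge1$ let $2^{k(t)}$ be the largest power of two dividing $t$, and let $t'=t-2^{k(t)}$. Define

$$\lambda_i^t=a_i(y_t)+\frac1{6J}\sum_{k=0}^{J-1}\tilde\omega\big(a_i(y_t),a_i(y_{t_k})\big). \tag{2.4}$$

These numbers are computed only for sampled indices. Set $\hat g_0=\sum_ip_i\nabla\phi_i(y)$ and apply (2.3). For $t=1,2,\dots$ do the following.

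1. If $t=N$ or $\hat A(y_t)\notin[\frac14,20]$, set $\tau=t$. Draw $s$ uniformly from $\{0,\dots,N-1\}$ and return $y^+=y_\tau$, $y^\circ=y_{\min\{s,\tau\}}$.
2. Otherwise draw $\lceil2\cdot10^5J^2(2^{k(t)}+4^{k(t)}\mu^2)\rceil$ indices with probabilities $q_i$ proportional to $\hat a_i(y_t)+\hat a_i(y_{t'})$. Let $\hat g_t$ be $\hat g_{t'}$ plus the sample mean of
$$\big(\lambda^t_i\nabla\phi_i(y_t)-\lambda_i^{t'}\nabla\phi_i(y_{t'})\big)/q_i, \tag{2.5}$$
and apply (2.3).

The constants have been chosen to keep the proofs short.

## 3. Some Preliminary Results

**Assumption 3.1.** *The functions $f$ and $c_i$ are differentiable on $\Re^n$. Their gradients have norm at most $1$ and are Lipschitz continuous with constant $1$. The number $D\ge1$ satisfies*

$$f(x_0)-\inf_{\Re^n} f+v(x_0)/\theta\le D.$$

Other bounds on the gradients are reduced to these by scaling. The algorithm does not need to know $D$.

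**Definition 3.2.** *A point $x$ is an $(\epsilon,\theta)$-solution if one of the following holds.*

(K) *$v(x)\le\epsilon$, and $\|\nabla f(x)-\sum_i\lambda_i\nabla c_i(x)\|\le\epsilon$ for some $\lambda\in\Re^m$ such that, for $i>m_e$, we have $\lambda_i\ge0$, and $\lambda_i=0$ if $c_i(x)>\epsilon$.*

(I) *$v(x)\ge\epsilon$, and some convex combination of the vectors $\nabla h_i(x)$ with $h_i(x)\ge v(x)-\epsilon/2$ has norm at most $\theta$.*

The residual in (K) is not divided by the size of the multipliers. Case (I) is the approximate counterpart of the infeasible and singular stationary points in [1, 2]. By normalizing the multipliers one sees that, as $\epsilon,\theta\to0$, every cluster point of such solutions is a Fritz John point or an infeasible stationary point.

**Lemma 3.3.** *With the choices (2.1), every $x$ with $\chi(x)\le C_0\eta$ is an $(\epsilon,\theta)$-solution.*

*Proof.* Since $\log(M/\eta)\le15\Lambda$, we have $\delta\le\epsilon/4$. Let $w$ attain the minimum in (2.2). It is supported on indices with $h_i(x)\ge v(x)-\epsilon/2$, and

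$$\Big\|\nabla f(x)+\sigma\sum_iw_i\nabla h_i(x)\Big\|\le(1+\sigma)C_0\eta\le3C_0\mu\le\epsilon .$$

If $v(x)<\epsilon$, the numbers $\sigma w_i$ provide the multipliers in (K). Otherwise $\|\sum_iw_i\nabla h_i(x)\|\le(1+\epsilon)/\sigma\le\theta$, which is (I). □

From here through Lemma 4.3 we use only that $0<\eta\le\mu\le10^{-4}$ and that each $\nabla\phi_i$ is bounded by $1$ and $1$-Lipschitz. For both procedures $\eta\le\Delta\le\sqrt\mu$. Hence

$$\Pi/2\le N\eta^2\le\Pi\le1/100. \tag{3.1}$$

In the trust region we also have

$$|r_i|\le\Delta^2/2\le\mu/2,\qquad\|\nabla r_i\|\le\Delta,\qquad \hat a_i/2\le a_i\le2\hat a_i. \tag{3.2}$$

The next lemma says that the weights $a_i$ may be distorted by bounded factors. The temporary penalties use this freedom.

**Lemma 3.4.** *If $a_i(x)/4\le\lambda_i\le4a_i(x)$ for all $i$, then*

$$\chi(x)\le\frac{5}{A(x)}\Big\|\sum_i\lambda_i\nabla\phi_i(x)\Big\|+20\eta .$$

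*Proof.* The sum of $a_i(x)$ over the indices with $\phi_i(x)<\Phi(x)-\delta$ is at most $Me^{-\delta/\mu}A(x)=\eta A(x)$. Deleting these indices changes $\sum_i\lambda_i\nabla\phi_i(x)$ by at most $4\eta A(x)$. The remaining $\lambda_i$ sum to at least $A(x)/5$. Normalize them. □

**Lemma 3.5.** *Let $b_{ik}>0$ for $1\le i\le M$ and $0\le k<J$, and define*

$$W(x)=\sum_i\Big[a_i(x)+\frac1{6J}\sum_k\omega(a_i(x),b_{ik})\Big],\qquad T_i(a)=a+\frac1{6J}\sum_k\tilde\omega(a,b_{ik}).$$

*Then $a/2\le T_i(a)\le2a$ and $|T_i'(a)|\le3/2$. These bounds remain true if some values of $k$ are omitted from the sum. Moreover,*

$$g(x):=\mu\nabla W(x)=\sum_iT_i(a_i(x))\nabla\phi_i(x),$$

*and for $\|u\|\le1$,*

$$W(x+\eta\mu u)\le W(x)+\eta\,g(x)^Tu+3A(x)\eta^2. \tag{3.3}$$

*The same statements hold with $l_i,\hat a_i,\hat A$ in place of $\phi_i,a_i,A$.*

*Proof.* We have $-3a\le\tilde\omega(a,b)\le a$ and

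$$\Big|\frac{\partial\tilde\omega}{\partial a}\Big|=\Big|1-\frac{4b^2(b-a)}{(a+b)^3}\Big|\le3 .$$

This gives the bounds on $T_i$. The formula for $g$ is the chain rule. If $\|d\|\le\mu$, then $|a_i(x+d)-a_i(x)|\le2a_i(x)\|d\|/\mu$. Therefore

$$\|g(x+d)-g(x)\|\le3A(x)\|d\|/\mu+2A(x)\|d\|\le5A(x)\|d\|/\mu .$$

Integration along the step yields (3.3). □

## 4. Global Convergence and Complexity

We show that, for every centre $y$, each procedure satisfies

$$\frac{\mathbb E\,(1-A(y^+))_+}{\Pi}+\mathbb P\big(\chi(y^\circ)\le C_0\eta\big)\ge\frac12 . \tag{4.1}$$

**Lemma 4.1.** *Procedure A satisfies (4.1) and makes $O(\Delta^2/\eta^2)$ evaluations of the $\phi_i$.*

*Proof.* The vector $\hat R$ is updated at most $N/L\le2\Delta/\eta$ times, which gives the count. Define

$$\hat W(x)=\hat A(x)+\tfrac16\hat\Omega(x)+\frac1\mu\sum_ip_ir_i(x),\qquad R(x)=\sum_ip_i\nabla r_i(x).$$

Then $\hat W(y)=1$ and $g_t:=\mu\nabla\hat W(y_t)=\sum_i\hat\lambda_i^t\nabla\phi_i(y)+R(y_t)$.

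At the update times, $\hat R-R(y_t)$ is a martingale. Every sampled difference has norm at most $L\eta\mu\le\eta$, so the total variance is at most $\eta^2/2$. By the maximal inequality, with probability at least $1/2$ the martingale never exceeds $\eta$ in norm. Between updates $R$ changes by at most $\eta$. Thus, with probability at least $1/2$,

$$\|\hat g_t-g_t\|\le2\eta\quad\text{for all }t\le\tau. \tag{4.2}$$

It suffices to show that (4.2) implies $A(y_\tau)\le1-\Pi$ or $\chi(y_\tau)\le C_0\eta$.

The Cauchy–Schwarz inequality gives

$$(\hat A-1)^2\le\|\hat a-p\|_1^2\le\hat\Omega\,(\hat A+1). \tag{4.3}$$

In this procedure $\Pi\le\Delta\le\mu^{2/3}$, so $60\Pi\le1/6$. By (4.3), $\hat\Omega<60\Pi$ implies $\frac12\le\hat A\le2$. This applies to all $t<\tau$, and consequently $\hat A(y_\tau)\le2e^\eta\le3$.

Apply Lemma 3.5 with $J=1$ to the first two terms of $\hat W$. The last term has a $(1/\mu)$-Lipschitz gradient. For $t<\tau$ we obtain

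$$\hat W(y_{t+1})\le\hat W(y_t)-\eta\|\hat g_t\|+2\eta^2+6\eta^2+\eta^2\le\hat W(y_t)-10\eta^2. \tag{4.4}$$

Let $\rho=\Delta^2/(2\mu)$. Since $\Delta^3\le\eta\mu$, we have $\rho^2\le\Pi/4$. Using $e^u\le1+u+u^2$ for $|u|\le1$, together with (4.3), we find at $y_\tau$ that

$$A=\sum_i\hat a_ie^{r_i/\mu}\le\hat A+\frac1\mu\sum_ip_ir_i+2\rho\sqrt{\hat\Omega}+3\rho^2\le\hat W-\frac{\hat\Omega}{12}+4\Pi. \tag{4.5}$$

If $\tau=N$, then $\hat W(y_\tau)\le1-5\Pi$ by (4.4) and (3.1). If $\hat\Omega(y_\tau)\ge60\Pi$, we use $\hat W(y_\tau)\le1$. In both cases (4.5) gives $A(y_\tau)\le1-\Pi$.

In the remaining case $\|\hat g_\tau\|\le20\eta$ and $\hat\Omega(y_\tau)<60\Pi$. Because $\tilde\omega(p_i,p_i)=0$, Lemma 3.5 gives $|\hat\lambda^\tau_i-p_i|\le\frac32|\hat a_i(y_\tau)-p_i|$. Since $\Pi\Delta^2\le\eta^2$,

$$\Big\|\sum_i\hat\lambda^\tau_i\nabla\phi_i(y_\tau)\Big\|=\Big\|g_\tau+\sum_i(\hat\lambda_i^\tau-p_i)\nabla r_i(y_\tau)\Big\|\le22\eta+\tfrac32\sqrt{180\Pi}\,\Delta\le43\eta .$$

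By (3.2) and Lemma 3.5, the weights $\hat\lambda^\tau$ satisfy the hypothesis of Lemma 3.4, and $A(y_\tau)\ge1/4$. Hence $\chi(y_\tau)\le C_0\eta$. □

**Lemma 4.2.** *Procedure B satisfies (4.1) and makes $O\big(J^4(\Delta/(\eta\mu)+\Delta^2/\eta^2)\big)$ evaluations of the $\phi_i$.*

*Proof.* At most $N/2^k$ indices $t\le N$ have $k(t)=k$. The total number of samples is therefore $O(J^3N+J^2N^2\mu^2)$. Each sample needs one $\phi_i$ at no more than $J+2$ points. This proves the count.

Let $W_t$ be the function of Lemma 3.5 with $b_{ik}=a_i(y_{t_k})$, and put

$$g_t=\mu\nabla W_t(y_t)=\sum_i\lambda_i^t\nabla\phi_i(y_t),\qquad e_t=\hat g_t-g_t,\qquad\Omega_t=\sum_i\omega\big(a_i(y_t),a_i(y_{t'})\big).$$

We need two consequences of the dyadic structure.

First, in passing from $t-1$ to $t$, the reference points of the levels $k\le k(t)$ move to $y_t$, and the others stay fixed. The old reference point of level $k(t)$ is $y_{t'}$. Hence

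$$W_t(y_t)\le W_{t-1}(y_t)-\Omega_t/(6J). \tag{4.6}$$

Second, the terms with $k\le k(t)$ in (2.4) vanish both for $t$ and for $t'$, while $t_k=(t')_k$ for $k>k(t)$. Lemma 3.5 therefore gives

$$|\lambda_i^t-\lambda_i^{t'}|\le\tfrac32\,|a_i(y_t)-a_i(y_{t'})|. \tag{4.7}$$

We now bound the sampling error. For $t<\tau$ we have $1/8\le A(y_t)\le40$ by (3.2). If also $t\ge1$, then $q_i\ge(a_i(y_t)+a_i(y_{t'}))/80$. By (4.7), the numerator in (2.5) has norm at most

$$\tfrac32|a_i(y_t)-a_i(y_{t'})|+2a_i(y_{t'})\|y_t-y_{t'}\|.$$

The second moment of one sample is thus at most $25600\,(\Omega_t+\|y_t-y_{t'}\|^2)$, where $\|y_t-y_{t'}\|\le2^{k(t)}\eta\mu$. The expectation of a sample is $g_t-g_{t'}$. Let $\xi_t$ be the error of the sample mean. Conditionally on all earlier draws, on the event $t<\tau$,

$$\mathbb E\|\xi_t\|^2\le\frac{2^{-k(t)}\Omega_t+\eta^2}{6J^2}. \tag{4.8}$$

We have $e_0=0$ and $e_t=e_{t'}+\xi_t$. So $e_t$ is a sum of at most $J$ of the $\xi_j$, and a given $\xi_j$ occurs only for $j\le t<j+2^{k(j)}$. Using (4.8) and $\sum_{j\le N}2^{k(j)}\le JN$, we get

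$$\mathbb E\sum_{t<\tau}\|e_t\|^2\le J\,\mathbb E\sum_{1\le j<\tau}2^{k(j)}\|\xi_j\|^2\le\frac1{6J}\,\mathbb E\sum_{1\le j<\tau}\Omega_j+N\eta^2. \tag{4.9}$$

The direction $u$ of the step (2.3) satisfies $g_t^Tu\le-\|g_t\|+2\|e_t\|$. Combine this with (3.3), (4.6) and $2\eta\|e_t\|\le\eta^2+\|e_t\|^2$. For $t<\tau$,

$$W_{t+1}(y_{t+1})\le W_t(y_t)-\eta\|g_t\|+\|e_t\|^2+121\eta^2-\frac{\Omega_{t+1}}{6J}.$$

Sum over $t$ and take expectations. The dropped penalties cancel the first term on the right of (4.9). Since $W_0(y_0)=1$ and $A\le W_\tau$,

$$\mathbb E A(y_\tau)+\eta\,\mathbb E\sum_{t<\tau}\|g_t\|\le1+122N\eta^2. \tag{4.10}$$

If $\mathbb E(1-A(y_\tau))_+\ge N\eta^2$, then (4.1) follows from (3.1). Suppose the contrary. By (3.1), (3.2), (4.10) and Markov's inequality,

$$\mathbb P(\hat A(y_\tau)<\tfrac14)\le\mathbb P(A(y_\tau)<\tfrac12)\le0.02,$$
$$\mathbb P(\hat A(y_\tau)>20)\le\mathbb P(A(y_\tau)>10)\le0.222 .$$

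Hence $\mathbb P(s<\tau)\ge\mathbb P(\tau=N)\ge3/4$. Inequality (4.10) also gives $\mathbb E[\|g_s\|\mathbf 1_{s<\tau}]\le123\eta$. So with probability at least $1/2$ we have both $s<\tau$ and $\|g_s\|\le492\eta$. On this event Lemma 3.4 gives $\chi(y_s)\le40\cdot492\eta+20\eta\le C_0\eta$. □

**Lemma 4.3.** *If $\Phi(x_0)-\inf\Phi\le G$, then Algorithm 2.1 stops with probability one. Its expected number of evaluations of the $\phi_i$ is*

$$O\left((G+\delta)\log^4\frac1\eta\,\Big[\frac{\sqrt M}{\eta^2}+\frac{M}{\eta\sqrt\mu}+\min\Big\{\frac{M}{\eta^{4/3}\mu^{1/3}},\frac1{\eta^2\mu}\Big\}\Big]\right).$$

*Proof.* Step 2 decreases $\Phi_\mu(y)$ by $\mu(-\log A(y^+))_+\ge\mu(1-A(y^+))_+$. The total decrease is at most $G+\delta$, and the test in Step 3 succeeds at most once. Sum (4.1) over the iterations and use $\mu\Pi=\eta\Delta$. The expected number of iterations is at most

$$\frac{2(G+\delta)}{\eta\Delta}+2\le\frac{4(G+\delta)}{\eta\Delta}.$$

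Since $\Delta^2/\eta^2\le M$, one iteration costs $O(M)$ with Procedure A and $O(J^4(M+\Delta/(\eta\mu)))$ with Procedure B. Here $J=O(\log(1/\eta))$. Insert the radii from Step 0, and note that Step 0 selects the procedure corresponding to the smaller entry of the minimum. □

**Theorem 4.4.** *Let Assumption 3.1 hold and $0<\epsilon\le\theta\le1$. With probability one, Algorithm 2.1 returns an $(\epsilon,\theta)$-solution. Its expected number of evaluations is*

$$O\left(\Lambda^7D\Big[\frac{\sqrt m}{\theta\epsilon^2}+\frac m{\epsilon^{3/2}}+\min\Big\{\frac{m}{\theta^{1/3}\epsilon^{5/3}},\frac1{\theta\epsilon^3}\Big\}\Big]\right), \tag{4.11}$$

*with an absolute constant. For $\theta=\epsilon$ this is $O\big(\Lambda^7D(\sqrt m\,\epsilon^{-3}+m\,\epsilon^{-3/2})\big)$.*

*Proof.* Correctness is Lemma 3.3. One evaluation of $\phi_i$ costs at most two evaluations of problem functions. We may take $G=2D/\sigma=\theta D$, and $\delta\le\epsilon\le\theta D$. Substituting (2.1) in Lemma 4.3 gives (4.11). For $\theta=\epsilon$ the minimum is $\min\{m\epsilon^{-2},\epsilon^{-4}\}$, which is at most the geometric mean $\sqrt m\,\epsilon^{-3}$. □

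**Remark 4.5.** Suppose that $\theta=\epsilon$, that $v(x_0)\le1$, and that $f-\inf f\le1$ on $\{v\le\epsilon\}$. Then the factor $D$ can be removed. First run Algorithm 2.1 with $\phi_i=h_i$ and $\eta=\mu$. By Lemma 4.3 this costs $\tilde O(\sqrt m\,\epsilon^{-2}+m\epsilon^{-3/2}+\epsilon^{-3})$. The result either satisfies (I) or is a starting point with $D=2$.

## 5. Lower Bounds

An algorithm may now choose every evaluation and its output as arbitrary measurable functions of earlier answers and a random seed.

We first construct hard functions $\phi_1,\dots,\phi_m$. In this section $\eta,\delta,G$ are free positive parameters with $G\le1$. We assume that $\delta$ and $\eta/\delta$ are smaller than a suitable absolute constant, and we define $\chi$ by (2.2). The letters $c,C$ denote positive absolute constants.

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Let $R=15$. Consider blocks $z=(z_1,\dots,z_K)$ with $z_j\in\Re^d$, where $d$ is a multiple of $m$. Given hidden vectors $u_j\in\{\pm R/\sqrt d\}^d$, put

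$$s_j=\|z_j-u_j\|,\qquad B_j(z)=\sum_{k<j}S(s_k-2),$$
$$E(z)=\sum_{j=1}^K\Big[S\Big(\frac{s_j-1}4\Big)+\int_0^{\|z_j\|}S(r-R)\,dr\Big].$$

For $s_j>0$, let $\partial_j$ be the derivative in block $j$ along $(z_j-u_j)/s_j$. When $\|z_j\|>R$ we have $\partial_j\|z_j\|\ge(\|z_j\|-R)/(\|z_j\|+R)$. Hence there is an absolute constant $\gamma_0>0$ such that

$$\partial_jE\ge0,\qquad\text{and}\qquad\partial_jE\ge\gamma_0\ \text{ if }\ 2\le s_j\le4\ \text{ or }\ \|z_j\|\ge2R. \tag{5.1}$$

With a large absolute constant $\beta$ and a length $\ell$, we set

$$K=\Big\lceil\frac G{\eta\ell}\Big\rceil,\qquad z=\frac x\ell,\qquad \phi_i=\beta\eta\ell\,E(z)+\ell^2\sum_{j=1}^KH_{ij}(z). \tag{5.2}$$

There are two choices of $\ell$ and $H_{ij}$.

*Case I: $m\le\delta/\eta^2$.* Let $\kappa=m^{-1/2}$ and $\ell=\eta\sqrt m\le\sqrt\delta$. Divide the $d$ coordinates into $m$ equal groups. Let $u_{ij}$ equal $\sqrt m\,u_j$ on group $i$ and zero elsewhere. For fixed $j$ these vectors are orthogonal, have norm $R$ and have mean $\kappa u_j$. Put

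$$\Gamma_j=(1-S(B_j))\,S(s_j-3)\,\big(1-S(\|z_j\|-2R)\big),\qquad H_{ij}=\Gamma_j\cdot\big(\tfrac\kappa2\|z_j\|^2-u_{ij}^Tz_j\big).$$

In this case we also introduce variables $w\in\Re^m$ and add $w_i-\frac1m\sum_kw_k+\frac12R^2\eta\ell$ to $\phi_i$.

*Case II: $m>\delta/\eta^2$.* Let $X(s)=S(s/(4R))$, $\gamma_1=S(X(4)-X(3))>0$ and $\ell=\sqrt{2\delta/\gamma_1}$. Given hidden indices $I_1,\dots,I_K\in\{1,\dots,m\}$, put

$$H_j=S\big(X(s_j)-X(3)-B_j\big).$$

Let $H_{ij}=H_j$ if $i=I_j$, and $H_{ij}=0$ otherwise.

Both $\Gamma_j$ and $H_j$ vanish, together with all their derivatives, unless $s_j>3$ and $s_k<3$ for all $k<j$. So at any point at most one index $j$ contributes to the last sum in (5.2).

**Lemma 5.1.** *There is an absolute constant $C_1\ge1$ such that $\|\nabla\phi_i\|\le C_1$, $\|\nabla^2\phi_i\|\le C_1$, $\Phi\ge0$ and $\Phi(0)\le C_1(G+\delta)$.*

*Proof.* The Hessians of $E$ and $B_j$ are block diagonal with bounded blocks, and $\|\nabla E\|\le C\sqrt K$. Because $B_j\ge0$ has a bounded Hessian, $\|\nabla B_j\|^2\le CB_j$. The function $H_{ij}$ vanishes where $B_j\ge1$, and in Case I also where $\|z_j\|\ge2R+1$. Thus $H_{ij}$ and its first two derivatives are bounded by an absolute constant. The derivative bounds follow from $\eta\le\ell\le1$ and $\eta\sqrt K\le2$.

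In Case II all terms are nonnegative. In Case I, $\Phi$ is at least the mean of the $\phi_i$. That mean is nonnegative because $\ell^2\kappa=\eta\ell$ and $\frac12\|z_j\|^2-u_j^Tz_j\ge-\frac12R^2$. Finally, $E(0)=K$, $\eta\ell K\le G+\eta\ell$ and $\eta\ell\le\ell^2\le C\delta$. □

**Lemma 5.2.** *If $\beta$ is a sufficiently large absolute constant, then $\chi\le\eta$ implies $s_j\le2$ for all $j$.*

*Proof.* Let $\lambda$ attain the minimum in (2.2). Suppose that $j$ is the first index with $s_j>2$.

*Case I.* The gradient with respect to $w$ gives $\|\lambda-\frac1m\mathbf 1\|\le\eta$. Hence $\bar u_k=\sum_i\lambda_iu_{ik}$ satisfies $\|\bar u_k-\kappa u_k\|\le R\eta\le R\kappa$. It follows that

$$\bar H=\sum_k\Gamma_k\cdot\big(\tfrac\kappa2\|z_k\|^2-\bar u_k^Tz_k\big)$$

has $\|\nabla\bar H\|\le C\kappa$. The gradient with respect to $x$ gives

$$\|\beta\eta\nabla E+\ell\nabla\bar H\|\le\eta. \tag{5.3}$$

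Since $\ell\kappa=\eta$, we get $\|\nabla E\|\le(1+C)/\beta<\gamma_0$. By (5.1), $s_j>4$ and $\|z_j\|<2R$. Therefore $\Gamma_j=1$, $\nabla\Gamma_j=0$, and $\partial_j\bar H\ge4\kappa-R\eta$. Now (5.1) and (5.3) give $\eta\ge\eta(4-R\ell)$, which is false for small $\delta$.

*Case II.* If all $s_k\le3$, then $\beta\|\nabla E\|\le1$, contrary to (5.1). Otherwise let $k$ be the first index with $s_k>3$, and put $\nu=\lambda_{I_k}$. Then

$$\|\beta\eta\nabla E+\ell\nu\nabla H_k\|\le\eta. \tag{5.4}$$

Both $\partial_kE$ and $\partial_kH_k$ are nonnegative. So (5.1) and (5.4) imply $\|z_k\|<2R$ and $\ell\nu\,\partial_kH_k\le\eta$.

Thus $3<s_k<3R$, and $X'(s_k)\ge c$. Write $H_k=S(\alpha)$, where $\alpha=X(s_k)-X(3)-B_k$. Wherever $S'(\alpha)\ne0$ we have $B_k<1$, and hence $\|\nabla\alpha\|\le C$. Since $\partial_kH_k=S'(\alpha)X'(s_k)$, it follows that $\|\nabla H_k\|\le C\,\partial_kH_k$. Inserting this in (5.4) gives $\|\nabla E\|\le(1+C)/\beta<\gamma_0$.

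By (5.1), $s_j>4$. Hence $k=j$, $B_k=0$, and $\alpha$ lies in the fixed compact interval $[X(4)-X(3),X(3R)-X(3)]\subset(0,1)$. Therefore $H_k\ge\gamma_1$ and $\partial_kH_k\ge c$. The first inequality shows that $\phi_{I_k}$ exceeds every other $\phi_i$ by at least $2\delta$, so $\nu=1$. The second then gives $c\ell\le\eta$, which is false for small $\eta/\delta$. □

**Lemma 5.3.** *Choose all hidden signs and indices independently and uniformly. Let $d$ be so large that $K(Km+1)e^{-d/16}<1/12$. An algorithm that makes at most $Km/8$ evaluations of the $\phi_i$ returns a point with $\chi\le\eta$ with probability less than $3/4$.*

*Proof.* We may fix the seed of the algorithm. We simulate its run in stages $j=1,\dots,K$. During stage $j$, all hidden data of the earlier stages are disclosed.

* In Case I, an evaluation of $\phi_i$ discloses $u_{ij}$. The stage ends once more than $m/2$ distinct indices have been used in it.
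* In Case II, an evaluation of $\phi_i$ discloses whether $i=I_j$. If so, the stage ends.

In both cases $u_j$ is disclosed when the stage ends.

Call an evaluation point or output chosen during stage $j$ *lucky* if $s_k\le5$ for some $k\ge j$. Near a point that is not lucky, the terms $S((s_k-1)/4)$ with $k\ge j$ equal $1$, and $H_{ik}=0$ for $k>j$. In Case I the factor $S(s_j-3)$ also equals $1$. So the answer at such a point is given by a formula that involves only data disclosed up to and including that evaluation. The simulation always answers by this formula. It agrees with the true run until the first lucky point.

In the simulation, whenever a point is chosen during stage $j$, at least $d/2$ signs of each $u_k$ with $k\ge j$ are still independent and uniform. Each such sign contributes at least $R^2/d$ to $s_k^2$ with probability at least $1/2$. By Hoeffding's inequality, $s_k^2\ge R^2/8>25$ except with probability $e^{-d/16}$. Hence a lucky point occurs with probability less than $1/12$.

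In Case I, completing all stages takes more than $Km/2$ evaluations. In Case II, a given stage is completed within $m/2$ evaluations with probability at most $1/2$. To complete all stages within $Km/8$ evaluations, at least $3K/4$ of them must be this short. By Markov's inequality this has probability at most $2/3$.

If stage $K$ is not completed and no point is lucky, the output has $s_K>5$, and so $\chi>\eta$ by Lemma 5.2. The probability of success is therefore less than $2/3+1/12$. □

**Theorem 5.4.** *There are absolute constants $c,\theta_0>0$ with the following property. Let $m\ge1$, $0<\epsilon\le\theta\le\theta_0$ and $1\le D\le1/\theta$. Suppose that a randomized algorithm makes at most $Q$ evaluations and finds an $(\epsilon,\theta)$-solution with probability at least $3/4$ for every problem, of any dimension, that satisfies Assumption 3.1. Then*

$$Q\ge cD\Big(\frac{\sqrt m}{\theta\epsilon^2}+\frac m{\epsilon^{3/2}}\Big).$$

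*This holds already for problems with inequality constraints only, a feasible starting point, and dimension polynomial in $m$ and $1/\epsilon$.*

*Proof.* Put $\gamma=3C_1$, and take the functions (5.2) with

$$G=\theta D,\qquad\delta=4C_1\epsilon,\qquad\eta=8C_1\gamma\theta\epsilon .$$

These parameters are admissible if $\theta_0$ is small. Add a scalar variable $\zeta$ and consider

$$\min\ \psi(\zeta)\qquad\text{s.t.}\quad c_i=\gamma\theta\zeta-\frac{\phi_i}{2C_1}\ge0,\quad i=1,\dots,m,$$

where $\psi(0)=0$ and $\psi'(\zeta)=\min\{\frac12,\max\{0,\zeta+1\}\}$. Start at $\zeta=D$, with all other variables zero. By Lemma 5.1 this point is feasible and the gradient conditions hold. The objective gap is $D/2+3/8\le D$. So Assumption 3.1 is satisfied.

Every convex combination of the $\nabla c_i$ has $\zeta$-component $\gamma\theta>\theta$. Hence (I) never holds.

Suppose that (K) holds. Since $\Phi\ge0$, we have $\zeta\ge-\epsilon/(\gamma\theta)\ge-\frac12$, so $\psi'(\zeta)=\frac12$. The KKT residual then gives

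$$\sum_i\lambda_i\ge\frac1{4\gamma\theta},\qquad\Big\|\sum_i\lambda_i\nabla\phi_i\Big\|\le2C_1\epsilon .$$

If $\lambda_i>0$, then $c_i\le\epsilon$, while all constraints are at least $-\epsilon$. Thus $\phi_i\ge\Phi-\delta$. Normalizing $\lambda$ shows that $\chi\le\eta$.

Evaluating $\psi$ reveals nothing about the hidden data. Lemma 5.3 therefore gives $Q>Km/8\ge Gm/(8\eta\ell)$. In both cases $\ell\le C\min\{\eta\sqrt m,\sqrt\delta\}$, and the stated bound follows. The dimension is at most $Kd+m+1$, and $d=O(m+\log K)$ suffices. □

By Markov's inequality, the same bound, with $c/4$ in place of $c$, applies to the expected cost of an algorithm that is always correct.

**Corollary 5.5.** *Let $\theta=\epsilon\le\theta_0$ and $1\le D\le1/\epsilon$. Under Assumption 3.1, the optimal dimension-free expected number of evaluations for finding an $(\epsilon,\epsilon)$-solution is given by (1.4) for every $m\ge1$. An algorithm that evaluates all $m$ constraints at each trial point needs $\Omega(Dm\epsilon^{-3})$ evaluations in the worst case.*

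*Proof.* The first statement combines Theorems 4.4 and 5.4. For the second, take the problems of Theorem 5.4 with one constraint and repeat that constraint $m$ times. Then $\Omega(D\epsilon^{-3})$ trial points are needed, and each costs at least $m$ evaluations. □

## 6. Conclusions and Discussions

With a single tolerance and no constraint qualification, the randomized evaluation complexity of (1.1)–(1.3) is given by (1.4). Its two terms have different causes. The term $\sqrt m\,\epsilon^{-3}$ is the cost of following the gradient of a Lagrangian whose multipliers may sum to about $1/\epsilon$. The term $m\,\epsilon^{-3/2}$ is the cost of finding the one constraint that blocks progress. It does not grow with the penalty parameter.

Some questions remain. If $\theta$ is held fixed while $\epsilon\to0$, Theorems 4.4 and 5.4 agree up to logarithms for $m\le\epsilon^{-2/3}$ and for $m\ge\epsilon^{-3/2}$. Between these values they differ by a factor of at most $\tilde O(\epsilon^{-1/6})$, and we have not closed that gap. The logarithmic factors have not been optimized, and the lower bound does not cover fixed dimension. Finally, we count evaluations only. Each inner step works with all $m$ linearized constraints and the constants are large, so we make no claim about running time in practice.
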